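# A Distribution-Free Likelihood for Bayesian Variable Selection from Means and Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

The quasi-posterior permits Bayesian variable selection when only mean and variance functions are specified. It is not derived from a sampling distribution, and its justification for selection is a limit theorem with a fixed number of predictors. We show that means and variances suffice to construct an actual likelihood. We add a vanishing amount of data-dependent noise to the quasi-score so that its distribution no longer depends on any other feature of the responses. The total variation error is smaller than every power of $1/n$. The responses may be discrete, and each may have its own unknown sub-exponential distribution. The design is fixed, arbitrarily correlated, and may have up to $n/\mathrm{polylog}(n)$ columns. For every prior, the resulting inclusion probabilities, Bayes factors and Bayesian false discovery rates are valid to the same accuracy. In linear regression the likelihood can be made Gaussian, even under unknown heteroskedasticity. The range of dimensions is optimal up to logarithmic factors, whereas the uncorrected score already fails to be distribution-free beyond $\sqrt n$ predictors.

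## 1 Introduction

Suppose we observe independent responses $y_1,\dots,y_n$ with predictors $x_i\in\mathbb R^p$, and wish to know which predictors matter. A Bayesian analysis answers with a probability for each subset. We work with generalised linear models specified only through

$$
E[y_i]=\mu(x_i^\top\beta),\qquad \operatorname{var}[y_i]=\psi V(\mu(x_i^\top\beta)), \tag{1}
$$

and call $\gamma=(\mathbb I(\beta_j\ne0))_{j\le p}$ the model.

Posterior probabilities are calibrated for every prior when they are computed from the distribution of the data, or of a statistic of the data (Monahan and Boos, 1992). Specification (1) supplies no such distribution. Hadj-Amar and Jewson (2026) use the quasi-likelihood in its place. They prove that, for fixed $p$, each Laplace-approximated quasi-Bayes factor has the limiting behaviour of a correctly specified Bayes factor. They identify growing dimension and the reliance on correct moment functions as open issues. Behind their work lies a more basic question: can one obtain true posterior probabilities from (1) without giving up the efficiency of quasi-likelihood?

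Earlier work either (i) keeps the data and approximates a likelihood, or (ii) processes the data until their distribution is known.

Group (i) includes quasi-posteriors (Lin, 2006; Agnoletto et al., 2025) and moment-condition posteriors (Chib et al., 2018), whose validity rests on normal approximation. For the whole score vector, that approximation generally needs $p^2\ll n$; see Bubeck and Ganguly (2018) and Proposition 1 below. Other high-dimensional results concern selection consistency under a correct likelihood (Lee et al., 2025) or aggregate posterior risks (Zou and Reeves, 2026).

In group (ii), restricted likelihoods (Lewis et al., 2021) and reductions between experiments (Grama and Nussbaum, 1998; Lou et al., 2024) start from a known family of distributions. Rounding a bounded response at random to two values gives a likelihood that depends on its mean alone (see Gossner and Schlag, 2013), but can discard most of the information.

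This paper gives a reduction that is both distribution-free and asymptotically as efficient as quasi-likelihood. Its core is a Markov kernel $K$ that returns the sum of its arguments plus noise and satisfies

$$
E\,K(W_1,\dots,W_n)\approx K(EW_1,\dots,EW_n) \tag{2}
$$

in total variation, for independent small vectors $W_i$ with arbitrary distributions. The right side is a likelihood involving only the means. No higher population moments are estimated. We know of no earlier construction with both properties at this accuracy, even for $p=1$.

Section 2 reviews the quasi-score and gives two examples. Section 3 presents the construction, and Section 4 states its guarantees and limits. Section 5 draws the consequences for posterior inference, and Section 6 concludes. All proofs are in the Appendix.

## 2 Bayesian inference from means and variances

### 2.1 Quasi-score and quasi-posterior

Let $X$ have rows $x_i^\top$ and full column rank. Replacing $x_i$ by $(X^\top X)^{-1/2}x_i$ and $\beta$ by $(X^\top X)^{1/2}\beta$ leaves (1) unchanged, so we write formulas with $X^\top X=I$. This is only a choice of coordinates. Models and priors always refer to the original coefficients. In these coordinates $|x_i|^2$ is the leverage of observation $i$.

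Write $\mu_i(\beta)=\mu(x_i^\top\beta)$. Up to the factor $1/\psi$, the quasi-score and quasi-information of Wedderburn (1974) are

$$
U(\beta)=\sum_i\frac{\mu'(x_i^\top\beta)}{V(\mu_i(\beta))}\{y_i-\mu_i(\beta)\}x_i,\qquad
\mathcal I(\beta)=\sum_i\frac{\mu'(x_i^\top\beta)^2}{V(\mu_i(\beta))}x_ix_i^\top .
$$

The quasi-posterior multiplies the prior by the exponential of a function with gradient $U/\hat\psi$. Specification (1) fixes the mean and covariance of $U$. We seek a slightly perturbed score whose entire distribution it fixes.

### 2.2 Motivating examples

**Example 1 (Linear regression).** Here $\mu(s)=s$ and $V=1$. With independent Gaussian slabs, the marginal quasi-likelihood of each model has a closed form (Hadj-Amar and Jewson, 2026, Proposition 1). It is a true marginal likelihood, up to a factor common to all models, if the errors are Gaussian with the plugged-in variance. We will show that it becomes one for general errors after the response is preprocessed.

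**Example 2 (Count data).** Here $\mu(s)=e^s$ and $V(s)=s$. Many count distributions have these moments. Their skewness may vary with $i$ in any way, so it cannot be learned from one observation per distribution. The perturbation must therefore remove the effect of higher moments without knowing them.

## 3 The corrected quasi-score

### 3.1 A kernel that is affine in each summand

The construction is motivated by the identity

$$
E\prod_i(1+u^\top W_i)=\prod_i(1+u^\top EW_i)
$$

for independent $W_i$. Such products appear in the central limit argument of McLeish (1974). If there were a probability distribution $K(w)$ with moment generating function $e^{\sigma^2|u|^2/2}\prod_i(1+u^\top w_i)$, then (2) would be an equality. This expression generally defines only a signed measure. We build a probability measure with the same first $R$ cumulants and prove that this is enough.

Fix a large integer $R$ and put $\varepsilon=1/R$, $\eta=R^{-11}$ and

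$$
\mathcal D=\Big\{w=(w_1,\dots,w_n):\ \max_i|w_i|\le\eta,\ \ \sum_iw_iw_i^\top\preceq(1+\varepsilon)I\Big\}.
$$

For $w\in\mathcal D$, let $K(w)$ be the distribution of

$$
\sum_iw_i+\Big\{(1+2\varepsilon)I-\sum_iw_iw_i^\top\Big\}^{1/2}g_1+\sqrt\varepsilon\,\Phi_w(g_2)+\sqrt\varepsilon\,g_3, \tag{3}
$$

where $g_1,g_2,g_3$ are independent $N(0,I_p)$ vectors. The polynomial map $\Phi_w$ is constructed in Sections A.3 and A.4. The vector $\Phi_w(g_2)$ has mean zero, covariance $I$, and cumulant tensors

$$
(-1)^{r-1}(r-1)!\,\varepsilon^{-r/2}\sum_iw_i^{\otimes r},\qquad 3\le r\le R.
$$

The map $\Phi_0$ is the identity. For $w\notin\mathcal D$ set $K(w)=K(0)$.

On $\mathcal D$, the kernel has mean $\sum_iw_i$ and covariance $(1+4\varepsilon)I-\sum_iw_iw_i^\top$. It therefore adds little noise when the summands are standardised.

### 3.2 The released data and their likelihood

For the regression results take $R=\lceil\log^2n\rceil$. For a constant $M\ge1$, let

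$$
\mathcal B=\{\beta:\max_i|x_i^\top\beta|\le M\},\qquad \Theta=\mathcal B\times[1/M,M].
$$

The score must be centred and scaled using quantities whose own distribution is determined by (1). We obtain these by randomly rounding a vanishing fraction of the responses.

**Algorithm 1.**

1. Assign each observation independently to $I_0$, $I_1$ or $I_2$, with probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$.
2. For $i\in I_0$, draw $D_i\in\{-R,R\}$ with mean equal to $y_i$ clipped to $[-R,R]$. Let $b$ minimise $\sum_{I_0}\{D_i-\mu_i(b)\}^2$ over $\mathcal B$. Put $e_i=y_i-\mu_i(b)$ and $a_i=\mu'(x_i^\top b)/V(\mu_i(b))$.
3. For $i\in I_1$, draw $D_i\in\{0,R^2\}$ with mean $\min(e_i^2,R^2)$. Put $\hat\Omega=\varepsilon I+\varepsilon^{-1}\sum_{I_1}D_ia_i^2x_ix_i^\top$.
4. Put $W_i=\hat\Omega^{-1/2}a_ie_ix_i$ for $i\in I_2$. Draw $Z\sim K(W)$ and set $\tilde U=\hat\Omega^{1/2}Z$.

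The released data $\mathcal T$ consist of the split, the $D_i$ and the corrected score $\tilde U$.

Define a distribution $\mathbb Q_{\beta,\psi}$ for $\mathcal T$ by running the same algorithm with three substitutions:

- In step 2, $D_i$ has mean $\mu_i(\beta)$.
- In step 3, $D_i$ has mean $s_i=\psi V(\mu_i(\beta))+\{\mu_i(\beta)-\mu_i(b)\}^2$.
- In step 4, $e_i$ is replaced by $\mu_i(\beta)-\mu_i(b)$.

This is a fully specified parametric model. Write $L(\beta,\psi)$ for its density at $\mathcal T$. It is a product of Bernoulli probabilities and one smooth positive density.

## 4 Theoretical guarantees

A sequence is *negligible* if it is eventually smaller than every power of $1/n$. An event holds *with overwhelming probability* if its complement has negligible probability. We write $d_{\rm TV}$ for total variation distance.

The conditions are listed in Section A.2. The main ones are sub-exponential tails and a maximal leverage below a fixed negative power of $\log n$. With leverages of order $p/n$, this allows $p=n/\mathrm{polylog}(n)$. There is no sparsity, signal strength or condition number assumption. All bounds are uniform over the parameters, designs and response distributions satisfying the conditions.

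### 4.1 The kernel depends only on the means

**Theorem 1.** Let $R$ exceed a universal constant. Let $W_1,\dots,W_n$ be independent vectors in $\mathbb R^p$ with $\sum_iE[W_iW_i^\top]\preceq I$ and $|EW_i|\le\eta$. Put $\tau=\sum_iE[(1+|W_i|)\mathbb I(|W_i|>\eta)]$. Then

$$
d_{\rm TV}\big(E\,K(W_1,\dots,W_n),\ K(EW_1,\dots,EW_n)\big)\le3np\,e^{-R}+(n+R)\tau .
$$

In particular, centred summands yield $N(0,(1+4\varepsilon)I)$ up to this error. For summands bounded by $\eta$, the error is $3np\exp(-\eta^{-1/11})$. The ordinary central limit theorem has worst-case error of order $\eta$ already in one dimension.

### 4.2 Generalised linear models

The next theorem is our main statistical result.

**Theorem 2 (A likelihood from means and variances).** Assume A1, A2.1 and A2.2.

(i) The total variation distance between the distribution of $\mathcal T$ and $\mathbb Q_{\beta,\psi}$ is negligible.

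(ii) With overwhelming probability, conditionally on $y$ and steps 1–3, the added noise $\tilde U-\sum_{I_2}a_ie_ix_i$ has mean zero and covariance at most $C(\log n)^{-2}I$.

(iii) Assume also A2.3. Under $\mathbb Q_{\beta,\psi}$, consider the distribution of $\tilde U$ given steps 1–3. With overwhelming probability, its mean has Jacobian $\mathcal I(\beta)+o(1)$ in $\beta$, and its covariance is $\psi\mathcal I(\beta)+o(1)$, both in operator norm.

Part (i) says that $L$ is the likelihood of $\mathcal T$, to all polynomial orders, whatever the higher moments are. Part (ii) says that $\mathcal T$ retains the quasi-score of almost the whole sample. By part (iii), the sandwich information of $\tilde U$ is $\mathcal I(\beta)/\psi+o(1)$, the same as that of the quasi-likelihood.

### 4.3 Linear regression

In Example 1 the likelihood can be made Gaussian, and the variance function is not needed.

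**Theorem 3.** Let $y=X\beta+e$ with $\beta\in\mathbb R^p$. Let the $e_i$ be independent and centred, with arbitrary unknown variances $\sigma_i^2$, and assume A1.2 and A2.1. Let $\Omega=\sum_i\sigma_i^2x_ix_i^\top$ be the covariance of least squares. There is a randomised function $(\tilde\beta,\hat\Gamma)$ of $(y,X)$ with the following properties.

(i) The distribution of $\hat\Gamma$ does not depend on $\beta$, and $\Omega\preceq\hat\Gamma\preceq\Omega+2I/\log n$ with overwhelming probability.

(ii) The total variation distance between $(\tilde\beta,\hat\Gamma)$ and $(\beta+\hat\Gamma^{1/2}g,\hat\Gamma)$ is negligible, where $g\sim N(0,I)$ is independent of $\hat\Gamma$.

If the variances are known to be equal, one may take $\hat\Gamma=\tilde\psi I$ for a scalar $\tilde\psi$.

With equal variances, put $\tilde y=X\tilde\beta+\tilde\psi^{1/2}(I-XX^\top)g'$ for an independent $g'\sim N(0,I_n)$. Up to negligible error, $\tilde y$ given $\tilde\psi$ is $N(X\beta,\tilde\psi I)$. Any probability guarantee for the Gaussian linear model with known variance thus applies to the preprocessed data, at a variance inflated by at most $2/\log n$.

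### 4.4 Limits

**Proposition 1.** Consider Example 1 with $\beta=0$ and $\psi=1$, so that $U(0)=X^\top y$.

(i) Let the design consist of $p$ groups of $n/p$ replicates, with $p^2/n\to\infty$. Let $g$ be an independent standard Gaussian vector. Uniformly in $s\in[0,1]$, the distributions of $U(0)+sg$ under Gaussian and under centred exponential errors have total variation distance tending to one.

(ii) Let the design have maximal leverage $h$. Suppose a randomised statistic $Z$ has distribution within $\delta$ of one fixed distribution whenever each error is standard Gaussian or a random sign. Suppose also that $E\min\{2,|u^\top(Z-U(0))|\}\le\sigma$ for these errors and all unit $u$. Then $4\delta+2\sigma\ge h^2/25$.

Part (i) shows that Gaussian smoothing alone cannot replace the correction. By part (ii), retaining the score in a distribution-free statistic requires $h\to0$, and hence $p=o(n)$. Our leverage condition is therefore optimal up to a power of $\log n$.

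## 5 Posterior inference

For a prior $\pi$ on $\Theta$, such as a spike-and-slab prior restricted to $\mathcal B$, define

$$
\Pi(d\beta,d\psi\mid\mathcal T)\propto L(\beta,\psi)\,\pi(d\beta,d\psi).
$$

In the setting of Theorem 3, take $\mathcal T=(\tilde\beta,\hat\Gamma)$ and use the Gaussian likelihood with any prior on $\mathbb R^p$. With equal variances, this posterior is exactly the quasi-posterior of Example 1 evaluated at $(\tilde y,\tilde\psi)$. The closed form and Gibbs sampler of Hadj-Amar and Jewson (2026) then apply unchanged.

**Corollary 1 (Calibration for every prior).** Let the parameters be drawn from $\pi$. In the setting of Theorem 2, the response distributions may depend on them in any measurable way. In the setting of Theorem 3, let the errors be independent of $\beta$. There is a negligible $\delta_n$, not depending on $\pi$, such that the following hold.

(i) The expected total variation distance between $\Pi(\cdot\mid\mathcal T)$ and the true conditional distribution of the parameters given $\mathcal T$ is at most $2\delta_n$.

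(ii) Any rule based on $\mathcal T$ whose selected variables have average inclusion probability at least $1-\alpha$ has false discovery rate at most $\alpha+\delta_n$, averaged over the prior.

(iii) Any credible set based on $\mathcal T$ with posterior mass at least $1-\alpha$ covers with probability at least $1-\alpha-\delta_n$.

(iv) If the parameters are drawn from the prior of model $\gamma$, the Bayes factor of any fixed alternative against $\gamma$ exceeds $t$ with probability at most $1/t+\delta_n$.

Part (i) concerns the joint posterior over all $2^p$ models. Part (ii) covers the thresholding rule of Müller et al. (2004). None of these statements requires the posterior to concentrate, so they apply with weak signals and nearly collinear predictors.

## 6 Discussion

A mean and variance specification supports calibrated Bayesian variable selection in nearly the whole range $p=o(n)$, with vanishing loss relative to quasi-likelihood. This requires conditioning on a corrected score. We make no corresponding claim for the uncorrected quasi-posterior.

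The result establishes what is statistically possible, and is not yet a practical method. The powers of $\log n$ are large, the tensors have quasi-polynomial size, and the output is randomised. Some tail restriction is unavoidable for inference on means (Bahadur and Savage, 1956), although ours is stronger than two finite moments. Finding a fast sampler for $K$, and treating sparse models with $p>n$, remain open.

## References

Agnoletto, D., Rigon, T. and Dunson, D. B. (2025). Bayesian inference for generalized linear models via quasi-posteriors. *Biometrika* 112.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* arXiv:1509.03258.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *J. Amer. Statist. Assoc.* 113.

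Cornish, E. A. and Fisher, R. A. (1938). Moments and cumulants in the specification of distributions. *Rev. Int. Statist. Inst.* 5.

Davie, A. M. (2017). Polynomial perturbations of normal distributions. Preprint, University of Edinburgh.

Gossner, O. and Schlag, K. H. (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. *J. Econometrics* 177.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.

Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the quasi-posterior. arXiv:2601.12767.

Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Lewis, J. R., MacEachern, S. N. and Lee, Y. (2021). Bayesian restricted likelihood methods. *Bayesian Anal.* 16.

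Lin, L. (2006). Quasi Bayesian likelihood. *Statist. Methodol.* 3.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.

Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. *Biometrika* 79.

Müller, P., Parmigiani, G., Robert, C. and Rousseau, J. (2004). Optimal sample size for multiple testing. *J. Amer. Statist. Assoc.* 99.

Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. *J. Funct. Anal.* 258.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

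Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* 61.

Zou, W. and Reeves, G. (2026). Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.

## Appendix A Proofs of Theoretical Results

### A.1 Notation

Throughout, $R$ is sufficiently large. Multiplicative constants $C$ may depend on $M$, $\mu$ and $V$.

The indices of a tensor are called *legs*. Let $|T|$ be the Euclidean norm of its entries. If $T$ has $r\ge2$ legs, let $\|T\|$ be the largest operator norm of a matrix obtained by dividing the legs into two non-empty groups. For a parameter $0<\theta<1$, put

$$
[T]=\theta^{2-r}\|T\|.
$$

For a collection of tensors, $[\cdot]$ denotes the sum over its members. Symmetrisation increases none of these norms. Applying a matrix to one leg multiplies them by at most its operator norm. We write $S\circ_lT$ for a contraction of $l$ legs of $S$ with $l$ legs of $T$.

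Let $g$ be a standard Gaussian vector. Its Hermite tensors $H_q$ are defined by $e^{u^\top g-|u|^2/2}=\sum_q\langle H_q,u^{\otimes q}\rangle/q!$. We use the following standard facts (Nourdin and Peccati, 2012), for symmetric tensors $A,B$ of orders $a,b$.

- $E(A\cdot H_a)^2=a!|A|^2$. For $s\ge2$, the $L^s$ norm of $A\cdot H_a$ is at most $(s-1)^{a/2}$ times its $L^2$ norm.
- $(A\cdot H_a)(B\cdot H_b)=\sum_l l!\binom al\binom bl(A\circ_lB)\cdot H_{a+b-2l}$.
- $E[H_aF]=E[H_{a-1}\otimes\nabla F]$ and $\nabla(A\cdot H_a)=aA\cdot H_{a-1}$.
- A polynomial $F(g)$ equals $\sum_aE[\nabla^aF]\cdot H_a/a!$.

If $|\varphi|\le1$ and $f(z)=E\varphi(z+\sqrt\varepsilon g)$ with $\varepsilon\ge1/R$, then $\nabla^jf=\varepsilon^{-j/2}E[\varphi H_j]$. By duality,

$$
|\nabla^jf|\le\varepsilon^{-j/2}\sqrt{j!}\le(2R)^j,\qquad j\le4R. \tag{A.1}
$$

A *family of order $R$* is a collection $S=(S_2,\dots,S_R)$, where $S_r$ has one output leg in $\mathbb R^p$ and $r-1$ symmetric Gaussian legs. It defines the centred vector

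$$
Z_S=\sum_{r=2}^RS_r\cdot H_{r-1}(g).
$$

The dimension of $g$ is arbitrary. Let $c_r(S)$ be the $r$th cumulant tensor of $Z_S$ divided by $r!$, and put $c(S)=(c_2,\dots,c_R)$.

We also use the following form of the matrix Bernstein inequality (Tropp, 2012). If $Y_i$ are independent positive semidefinite $p\times p$ matrices with $\|Y_i\|\le\ell$ and $\|\sum EY_i\|\le\lambda$, then

$$
\Pr\Big(\Big\|\sum_i(Y_i-EY_i)\Big\|\ge t\Big)\le2p\,e^{-t^2/(3\lambda\ell)},\qquad0<t\le\lambda. \tag{A.2}
$$

### A.2 Regularity Conditions

**Assumption A1 (Responses).**

- **A1.1** The $y_i$ are independent and satisfy (1), with $(\beta,\psi)\in\Theta$.
- **A1.2** $E\exp(|y_i-Ey_i|/M)\le2$ for every $i$.

**Assumption A2 (Design and moment functions).**

- **A2.1** $\max_i|x_i|^2\le h:=R^{-c_0}$, where $R=\lceil\log^2n\rceil$ and $c_0$ is a sufficiently large universal constant. For Theorem 2, $c_0=26$ suffices.
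- **A2.2** On $[-M,M]$, the functions $\mu'$ and $V\circ\mu$ are positive and continuously differentiable.
- **A2.3** $\max_{|J|\le pR^7}\|\sum_{i\in J}x_ix_i^\top\|\le\rho_n$ for a given sequence $\rho_n\to0$.

A2.2 holds in both examples. A2.3 says that no direction depends on a small set of rows, and is used only in Theorem 2(iii).

### A.3 Proofs of preliminary results

The contraction bound below is in the spirit of Mingo and Speicher (2012).

**Lemma A.1.** Let $l\ge1$.

(a) If $T$ has a leg of dimension $p$, then $|T|\le\sqrt p\|T\|$.

(b) If $T$ keeps a free leg, then $|S\circ_lT|\le|S|\|T\|$. If both tensors keep a free leg, then $\|S\circ_lT\|\le\|S\|\|T\|$, and hence

$$
[S\circ_lT]\le\theta^{2(l-1)}[S][T]. \tag{A.3}
$$

(c) If $\sum_iw_iw_i^\top\preceq\lambda I$ and $|w_i|\le\eta$, then $\|\sum_it_iw_i^{\otimes r}\|\le\lambda\eta^{r-2}\max_i|t_i|$.

*Proof.* For (a), separating that leg gives a matrix of rank at most $p$.

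The first bound in (b) is the usual one for a matrix product. For the second, divide the free legs into inputs and outputs. Both groups are non-empty and both tensors have a free leg. After exchanging the groups if necessary, $S$ therefore has an input and $T$ has an output. View $S$ as a map from its inputs to its outputs and the contracted legs. View $T$ as a map from its inputs and the contracted legs to its outputs. The matrix in question is $(I\otimes T)(S\otimes I)$, whose norm is at most $\|S\|\|T\|$. Counting legs gives (A.3).

For (c), each matrix has the form $A_j^\top\operatorname{diag}(t)A_{r-j}$, where $A_j$ has rows $w_i^{\otimes j}$. The matrix $A_jA_j^\top$ is the $j$th entrywise power of the Gram matrix of the $w_i$. Schur's inequality for entrywise products bounds its norm by $\lambda\eta^{2(j-1)}$. ∎

The next lemma uses the repeated integration by parts of Nourdin and Peccati (2010), keeping track of the dimension and the order.

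**Lemma A.2.** Let $\theta\le R^{-3}$, and consider families of order $R$.

(i) Let $S^0$ consist of a single matrix of norm at most one. Then

$$
c(S^0+\Delta)=c(S^0)+\sum_{m=1}^R\mathcal N_m(\Delta,\dots,\Delta),
$$

where $\mathcal N_m$ is $m$-linear and $[\mathcal N_m(\Delta^1,\dots,\Delta^m)]\le(2R^2)^m\prod_j[\Delta^j]$. If $S^0=I$ and $\Delta$ is fully symmetric, then $\mathcal N_1(\Delta)=\Delta$.

(ii) Let $S(t)$ be continuously differentiable with $[S],[\dot S]\le3$. If $f$ is smooth and $|\nabla^{R+1}f|\le2(2R)^{R+1}$, then

$$
\Big|\frac d{dt}Ef(Z_S)-\sum_{r=2}^R\langle\dot c_r,E\nabla^rf(Z_S)\rangle\Big|\le\sqrt p\,e^{-R}.
$$

*Proof.* Let $T$ have $k\ge1$ output legs and $q\ge1$ symmetric Gaussian legs. Integration by parts and the product formula give

$$
E\langle T\cdot H_q,\nabla^kf(Z_S)\rangle=\sum_{r,l}\nu_{qrl}\,E\langle(T\circ_{l+1}S_r)\cdot H_{q+r-3-2l},\nabla^{k+1}f(Z_S)\rangle, \tag{A.4}
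$$

where $\nu_{qrl}=(r-1)\,l!\binom{q-1}l\binom{r-2}l$ and only Gaussian legs are contracted.

Start from $\frac d{dt}Ef(Z_S)=E\langle Z_{\dot S},\nabla f(Z_S)\rangle$. Apply (A.4) repeatedly, symmetrising the Gaussian legs each time. Stop a term when $q=0$ or $k=R+1$. The result is

$$
\frac d{dt}Ef(Z_S)=\sum_{k=2}^R\langle T_k,E\nabla^kf(Z_S)\rangle+\text{terms with }k=R+1, \tag{A.5}
$$

where the $T_k$ do not depend on $f$ and may be taken symmetric.

The last terms vanish for polynomials of degree at most $R$. Take $f(z)=(u^\top z)^j/j!$ and sum over $j\le R$. The formal moment generating function $m(u)$ then satisfies $\dot m=m\sum_k\langle T_k,u^{\otimes k}\rangle$ up to degree $R$. Hence $T_k=\dot c_k$.

Throughout the expansion $q\le R^2$. Thus $\nu_{qrl}\le R^{1+3l}$ and $\sum_l\nu_{qrl}\theta^{2l}\le2R$. Both factors in each contraction keep an output leg. By (A.3), one application of (A.4) multiplies the total $[\cdot]$ norm of the terms, including their coefficients, by at most $2R[S]$. A step using only $S_2$ has coefficient one and costs only $\|S_2\|$. By Lemma A.1(b), the same bounds hold when the terms are measured by $\theta^{2-k-q}|T|$.

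For (ii), use this last measure, whose initial total is at most $3\sqrt p$. A term with $k=R+1$ is bounded by $\sqrt{q!}\,|T|\sup|\nabla^{R+1}f|$, and $\sqrt{q!}\,\theta^q\le1$. The remainder in (A.5) is therefore at most

$$
3\sqrt p\,(6R)^R\theta^{R-1}\cdot2(2R)^{R+1}\le12\sqrt p\,R^4(12/R)^R\le\sqrt p\,e^{-R}.
$$

For (i), apply (A.5) to the path $tS$ at $t=1$. This expresses $rc_r(S)$ as a sum of successive contractions of $r$ copies of $S$. Substitute $S=S^0+\Delta$. There are $\binom rm$ ways to place $m$ copies of $\Delta$, each giving an $m$-linear map of norm at most $(2R)^m$. The bound follows from $\sum_{r\le R}r^{-1}\binom rm\le R^m$.

Finally, take $S=I$ and $\dot S=\Delta$ in (A.5). Each step turns one Gaussian leg into an output leg, so $T_r=\Delta_r$. ∎

Polynomial perturbations of a Gaussian with given cumulants go back to Cornish and Fisher (1938). Davie (2017) treats vectors of fixed dimension. We need bounds that do not depend on the dimension.

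**Lemma A.3.** There are homogeneous polynomial maps $P_m$ of degree $m$ on fully symmetric families of order $R$ with the following properties. For every $\theta\le R^{-3}$, $P_m$ comes from an $m$-linear map of norm at most $R^{5m}$. If $[k]\le R^{-6}$, then $P(k)=\sum_{m\ge1}P_m(k)$ satisfies

$$
c(I+P(k))=c(I)+k,\qquad[P(k)]\le2/R.
$$

Along a path with $[k],[\dot k]\le R^{-6}$, we also have $[\frac d{dt}P(k)]\le2/R$.

*Proof.* Take $S^0=I$ in Lemma A.2(i). Put $P_1(k)=k$ and

$$
P_m=-\sum_{j=2}^R\ \sum_{m_1+\dots+m_j=m}\mathcal N_j(P_{m_1},\dots,P_{m_j}).
$$

Let $\alpha_m$ be the norm of the corresponding multilinear map, and put $s_J=\sum_{m\le J}\alpha_mR^{-5m}$. Then

$$
s_J\le R^{-5}+\sum_{j\ge2}(2R^2s_{J-1})^j.
$$

Induction gives $s_J\le2R^{-5}$, and hence $\alpha_m\le R^{5m}$. The series converges absolutely and solves $P+\sum_{j\ge2}\mathcal N_j(P,\dots,P)=k$, which is the required identity. The two bounds follow from $\sum_mmR^{-m}\le2/R$. ∎

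### A.4 Proof of Theorem 1

**Step 1: definition of the kernel.** Take $\theta=R^{-3}$. Put $k_2(w)=0$ and

$$
k_r(w)=\frac{(-1)^{r-1}}r\,\varepsilon^{-r/2}\sum_iw_i^{\otimes r},\qquad3\le r\le R.
$$

For $w\in\mathcal D$, Lemma A.1(c) gives $[k(w)]\le R\sum_{r\ge3}R^{-15(r-2)/2}\le R^{-6}$. Define $\Phi_w=Z_{I+P(k(w))}$. By Lemma A.3, it has the cumulants stated in Section 3.1.

**Step 2: the kernel is nearly affine.** Fix $w\in\mathcal D$, an index $i$ and a measurable $\varphi$ with $|\varphi|\le1$. Let $f(z)=E\varphi(z+\sqrt\varepsilon g_3)$. For $0\le t\le1$, let $Y_t$ be the vector (3) without its last term and with $w_i$ replaced by $tw_i$. This path stays in $\mathcal D$.

The centred part of $Y_t$ is $Z_{S(t)}$ for a family in $(g_1,g_2)$. The calculation in Step 1 also gives $[\dot k]\le R^{-6}$. The matrix under the square root is at least $\varepsilon I$, so the derivative of its square root has norm at most $\eta^2/\sqrt\varepsilon$. Thus $[S],[\dot S]\le3$. By construction,

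$$
\tfrac d{dt}EY_t=w_i,\qquad\dot c_r=(-t)^{r-1}w_i^{\otimes r},\quad2\le r\le R.
$$

Write $\partial=w_i^\top\nabla$, and set

$$
q_t(x)=\sum_{r=1}^R(-t)^{r-1}x^r,\qquad\pi_t(x)=1+(1-t)q_t(x),\qquad f_t=\pi_t(\partial)f.
$$

By (A.1), $|\nabla^j\partial^rf|\le(2R)^j(2R\eta)^r$ when $j+r\le4R$. Hence $f_t$ satisfies the hypothesis of Lemma A.2(ii), and

$$
\Big|\frac d{dt}Ef_t(Y_t)-E\big[(q_t\pi_t+\dot\pi_t)(\partial)f(Y_t)\big]\Big|\le\sqrt p\,e^{-R}.
$$

Modulo $x^{R+1}$, we have $q_t=x/(1+tx)$ and $\pi_t=(1+x)/(1+tx)$, so $q_t\pi_t+\dot\pi_t=0$. The remaining terms have degrees from $R+1$ to $2R$ and coefficients of size at most $R$. They contribute at most $R\sum_{r>R}(2R\eta)^r\le e^{-R}$.

Since $f_1=f$ and $f_0=f+\partial f$, integration over $t$ yields

$$
\Big|\int\varphi\,dK(w)-Ef(Y_0)-w_i^\top E\nabla f(Y_0)\Big|\le2\sqrt p\,e^{-R}. \tag{A.6}
$$

The distribution of $Y_0$ does not depend on $w_i$. Also $|f|\le1$ and $|\nabla f|\le\sqrt R$.

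**Step 3: replacement.** Replace $W_i$ by $EW_i$ for $i=1,\dots,n$ in turn. At stage $i$, let $G_i$ be the event that $|W_j|\le\eta$ for all $j>i$ and

$$
\sum_{j<i}EW_j\,EW_j^\top+\sum_{j>i}W_jW_j^\top\preceq(1+\varepsilon/2)I.
$$

We have $EW_j\,EW_j^\top\preceq E[W_jW_j^\top]$. Applying (A.2) after truncation at $\eta$ therefore gives $\Pr(G_i^c)\le\tau+pe^{-R}$.

On $G_i$, inserting any vector of length at most $\eta$ in position $i$ gives a point of $\mathcal D$. Condition on the other vectors. The affine function in (A.6) has the same expectation at $W_i$ as its value at $EW_i$. When $|W_i|>\eta$, it differs from $\int\varphi\,dK$ by at most $2+\sqrt R|W_i|$. The replacement thus changes the expectation of $\varphi$ by at most

$$
2(\tau+pe^{-R})+4\sqrt p\,e^{-R}+E[(2+\sqrt R|W_i|)\mathbb I(|W_i|>\eta)].
$$

Sum over $i$, take the supremum over $\varphi$, and divide by two. ∎

### A.5 Proof of Theorem 2

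**Part (i).** The $\mu_i$, $a_i$ and $s_i$ are bounded by a constant. By A1.2, clipping changes the means of the $D_i$ by negligible amounts. The output of steps 1–3 therefore has a distribution negligibly far from its distribution under $\mathbb Q_{\beta,\psi}$.

Condition on $I_0$ and its rounded responses, and put

$$
\Omega=\sum_{i\notin I_0}s_ia_i^2x_ix_i^\top\preceq CI.
$$

Each remaining index belongs to $I_1$ with probability $\varepsilon/(1-\varepsilon)$. Thus $\hat\Omega-\varepsilon I$ is a sum of independent positive semidefinite matrices of norm at most $CR^3h$. Its mean is negligibly far from $\Omega/(1-\varepsilon)$. By (A.2) with $t=\varepsilon/2$, with overwhelming probability

$$
\Omega\preceq\hat\Omega\preceq\Omega+C\varepsilon I. \tag{A.7}
$$

Now condition on all of steps 1–3, and suppose (A.7) holds. The responses in $I_2$ have not been used. The $W_i$ are therefore independent, with $\sum_iE[W_iW_i^\top]\preceq I$. Moreover,

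$$
|W_i|\le C\sqrt{Rh}\,|e_i|\le\eta|e_i|/R.
$$

Hence $|EW_i|<\eta$, and $\tau$ is negligible. Theorem 1 shows that the conditional distribution of $Z$ is negligibly far from $K(EW)$. This is its conditional distribution under $\mathbb Q_{\beta,\psi}$.

**Part (ii).** Truncate at $|e_i|\le R$ and apply (A.2). With overwhelming probability, $W\in\mathcal D$ and

$$
\Big\|\sum_{I_2}e_i^2a_i^2x_ix_i^\top-\Omega\Big\|\le C\varepsilon.
$$

On this event the added noise is centred, with covariance $(1+4\varepsilon)\hat\Omega-\sum_{I_2}e_i^2a_i^2x_ix_i^\top$. By (A.7), this is at most $C\varepsilon I$.

**Part (iii).** Work under $\mathbb Q_{\beta,\psi}$, and let $d=(\mu_i(b)-\mu_i(\beta))_{i\in I_0}$. The definition of $b$ gives

$$
|d|^2\le2\sum_{I_0}\{D_i-\mu_i(\beta)\}d_i.
$$

For a fixed vector $d$, Hoeffding's inequality bounds the sum by $2R|d|\sqrt{pR}$, except with probability $e^{-2pR}$. In the norm $\max_i|x_i^\top\cdot|$, the set $\mathcal B$ has a $1/n$-net of size at most $(3Mn)^p$. Moving to the net changes the sum by at most $CR$, and $|d|$ by at most $C$. A union bound gives $|d|^2\le CpR^3$ with overwhelming probability.

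By (A.2), we also have $\sum_{I_0}x_ix_i^\top\succeq\varepsilon I/2$ and $\sum_{I_0\cup I_1}x_ix_i^\top\preceq3\varepsilon I$ with overwhelming probability. Since $\mu'$ is bounded below, $|X(b-\beta)|^2\le CpR^4$. At most $pR^7$ rows therefore have $|x_i^\top(b-\beta)|>1/R$.

On (A.7), the Jacobian and covariance in the statement are

$$
\sum_{I_2}a_i\mu'(x_i^\top\beta)x_ix_i^\top
\qquad\text{and}\qquad
\psi\sum_{I_2}a_i^2V(\mu_i(\beta))x_ix_i^\top+O(\varepsilon).
$$

Compare these with $\mathcal I(\beta)$ and $\psi\mathcal I(\beta)$. The rows in $I_0\cup I_1$ contribute $O(\varepsilon)$. The exceptional rows contribute $O(\rho_n)$ by A2.3. On all other rows, the coefficients differ by $O(1/R)$ by A2.2. ∎

### A.6 Proof of Theorem 3

We apply the kernel successively to independent blocks, each time centring at the previous estimate. The estimation errors form a Markov chain that rapidly forgets its initial value. A compensating noise makes the chain carry Gaussian errors to Gaussian errors.

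Put $\omega=h^{1/4}$ and $\mathcal C=\{\xi:\max_i|x_i^\top\xi|\le\omega\}$. This set is convex, and its elements have norm at most $\sqrt n$. Exponents written $O(1)$ do not depend on $c_0$. By increasing $c_0$, any term $R^{O(1)}\omega$ can therefore be made smaller than any fixed power of $1/R$.

**Step 1: the procedure.** Assign observations independently to blocks $I_0,\dots,I_R$. The first $R$ blocks each have probability $R^{-2}$, and the last has probability $1-\varepsilon$. By (A.2), with overwhelming probability every $G_l=\sum_{I_l}x_ix_i^\top$ is within $R^{-3}$ of its mean.

Let $b_0$ be least squares on $I_0$, and put

$$
\hat\Omega=R^2\sum_{I_0}(y_i-x_i^\top b_0)^2x_ix_i^\top.
$$

Set $\hat\Omega=0$ if $G_0$ is singular. This matrix depends on $y$ only through the errors.

Each $x_i^\top(b_0-\beta)$ is a linear combination of errors whose coefficient vector has squared norm at most $2R^2h$. Bernstein's inequality gives $b_0-\beta\in\mathcal C$ with overwhelming probability. If also $\max|e_i|\le R$, replacing residuals by errors changes $\hat\Omega$ by at most $6R\omega$. Truncation and (A.2) then give $\|\hat\Omega-\Omega\|\le\varepsilon$ with overwhelming probability. For equal variances, replace $\hat\Omega$ by $p^{-1}\operatorname{tr}(\hat\Omega)I$, which satisfies the same bound.

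Condition on the split and on block $I_0$, and suppose these conclusions hold. Where the formulas below are undefined, the procedure may return any $\tilde\beta$. Put

$$
B=(\hat\Omega+2\varepsilon I)^{1/2},\qquad A_l=G_l^{-1}B,
$$

so that $\|B^{-1}\|\le\sqrt R$ and $\|A_l\|\le R^3$. For $l=1,\dots,R$, set

$$
W_i=(y_i-x_i^\top b_{l-1})B^{-1}x_i\quad(i\in I_l),\qquad Z_l\sim K(W),\qquad b_l=b_{l-1}+A_l(Z_l+\Xi_l).
$$

The independent noise $\Xi_l$ is specified in Step 3.

Write $\xi_l=b_l-\beta$. If $\xi_{l-1}=\xi\in\mathcal C$, then

$$
EW_i=w_i(\xi):=-(x_i^\top\xi)B^{-1}x_i,\qquad
\sum_iE[W_iW_i^\top]\preceq B^{-1}(\Omega+\omega^2I)B^{-1}\preceq I.
$$

The other hypotheses of Theorem 1 hold as in Section A.5. Thus $Z_l$ has distribution negligibly far from $K(w(\xi))$. Since $A_l\sum_iw_i(\xi)=-\xi$, only the noise terms of (3) and $\Xi_l$ remain in $\xi_l$.

**Step 2: a polynomial approximation.** Fix a block and put $T_r(\xi)=\sum_{I_l}w_i(\xi)^{\otimes r}$. Consider the two middle terms of (3). Truncate the binomial series for the square root after $T_2^R$, and truncate $P$ after $P_R$. Call the resulting vector $N_l(\xi)$. It is defined for every $\xi$ and has the form

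$$
N_l(\xi)=N^0+Z_{S(\xi)},\qquad N^0=\sqrt{1+2\varepsilon}\,g_1+\sqrt\varepsilon\,g_2,
$$

where $S(\xi)$ is a polynomial of degree at most $R^2$.

Put $\bar R=3R^2$ and use $\theta=\bar R^{-4}$. For a tensor-valued polynomial $T$, define

$$
[T]_\xi=\sum_{j\ge0}\frac{R^{4j}}{j!}[\nabla^jT(\xi)],
$$

counting derivative indices as legs. These legs stay free in every contraction. The Leibniz rule therefore gives (A.3) for $[\cdot]_\xi$. The bounds on $\mathcal N_m$ and $P_m$ used only (A.3), the triangle inequality and symmetrisation. Consequently $[P_m(k)]_\xi\le(R^5[k]_\xi)^m$.

Let $\zeta(\xi)=\max\{1,\max_i|x_i^\top\xi|/\omega\}$. Since $|x_i|\le\omega^2\le\omega$, Lemma A.1(c) gives, for $0\le j\le r$,

$$
\|\nabla^jT_r(\xi)\|/j!\le\binom rjR^{r/2}(\zeta\omega)^{r-j}\omega^{r+j-2}.
$$

Using $2r-2\ge r$ and $\omega\le\theta$, we obtain $R^{r/2}[T_r]_\xi\le(2R^5\zeta\omega/\theta)^r$. Summing over $2\le r\le R$ gives

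$$
[T_2]_\xi+[k(w(\cdot))]_\xi\le R^{O(1)}\omega^2\zeta^R\le R^{-5}\omega\zeta^R.
$$

Summing the two truncated series now yields

$$
[S]_\xi\le4\omega\,\zeta(\xi)^{R^2}. \tag{A.8}
$$

On $\mathcal C$ we have $\zeta=1$. The omitted terms then have total $[\cdot]$ norm at most $4\omega^{R+1}$, and so contribute at most $4\sqrt p\,\omega^{R+1}$ in $L^2$. Also

$$
d_{\rm TV}\big(N(z,\varepsilon I),N(z',\varepsilon I)\big)\le\sqrt R\,|z-z'|. \tag{A.9}
$$

From any point of $\mathcal C$, the transition of the true chain is therefore negligibly far from the *polynomial transition*

$$
\xi\longmapsto A_l\{N_l(\xi)+\sqrt\varepsilon g_3+\Xi_l\}. \tag{A.10}
$$

Lemma A.1(b) gives $|\nabla S_r\cdot u|\le\|\nabla S_r\||u|$. Combining this with (A.8), the Hermite variance formula and convexity of $\mathcal C$ gives

$$
E|N_l(\xi)-N_l(\xi')|\le4\omega|\xi-\xi'|,\qquad\xi,\xi'\in\mathcal C. \tag{A.11}
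$$

**Step 3: the compensating noise.** Put $\Lambda_0=0$ and $\Lambda_l=\sqrt{1+5\varepsilon}\,A_l$ for $l\ge1$. Let $\xi=\Lambda_{l-1}g'$ for an independent standard Gaussian $g'$. Each $x_i^\top\xi/\omega$ is Gaussian with standard deviation at most $2R^3\omega$. Hence

$$
E\zeta(\xi)^{R^2}\le1+n(2R^4\omega)^{R^2}\le2.
$$

Expand $S(\Lambda_{l-1}g')$ in Hermite tensors of $g'$. The coefficient of degree $j$ is $E\nabla^jS(\xi)/j!$, with $\Lambda_{l-1}$ applied to its derivative legs. Products of Hermite tensors of independent vectors are blocks of their joint Hermite tensor. Since $\|\Lambda_{l-1}\|\le R^4$, (A.8) shows that

$$
N_l(\xi)=Z_{S^0+\Delta},\qquad Z_{S^0}=N^0,\qquad[\Delta]\le8\omega,
$$

for a family $\Delta$ of order $\bar R$ in $(g_1,g_2,g')$.

For $0\le t\le1$, define

$$
k_r(t)=-\varepsilon^{-r/2}\{c_r(S^0+t\Delta)-c_r(S^0)\},\qquad2\le r\le\bar R.
$$

Apply Lemma A.2(i) at order $\bar R$ to $(S^0+t\Delta)/2$. By homogeneity of cumulants,

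$$
\sum_r(4R)^{-r/2}\big([k_r]+[\dot k_r]\big)\le R^{O(1)}\omega.
$$

Now change $\theta$ to $\bar R^{-3}$. This multiplies the norm of an $r$-leg tensor by $\bar R^{2-r}$, and $(4R)^{r/2}\bar R^{2-r}\le4R$. In the new norm, therefore,

$$
[k]+[\dot k]\le R^{O(1)}\omega\le\bar R^{-6}.
$$

Apply Lemma A.3 at order $\bar R$, with a fresh Gaussian vector, and put

$$
\Xi(t)=\sqrt\varepsilon\,Z_{I+P(k(t))},\qquad\Xi_l=\Xi(1).
$$

The distribution of $\Xi_l$ is determined by $X$, the split and $B$, so the procedure can draw it.

The cumulants of $Z_{S^0+t\Delta}+\Xi(t)$ up to order $\bar R$ do not depend on $t$. Its family and the derivative of its family have norm at most three. At $t=0$ it is $N(0,(1+4\varepsilon)I)$. Lemma A.2(ii) and (A.1), both at order $\bar R$, give

$$
d_{\rm TV}\big(N_l(\Lambda_{l-1}g')+\sqrt\varepsilon g_3+\Xi_l,\ N(0,(1+5\varepsilon)I)\big)\le\sqrt p\,e^{-\bar R}.
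$$

By induction, the polynomial chain started at zero has distribution at time $R$ negligibly far from $N(0,\Lambda_R\Lambda_R^\top)$.

**Step 4: forgetting the initial value.** For fixed $\xi\in\mathcal C$, the vector in braces in (A.10) has a family of order $\bar R$ with norm at most three, for $\theta=\bar R^{-3}$. By Lemma A.1(b) and the Hermite moment bounds, each of its unit projections has $L^R$ norm at most

$$
3\max_{2\le r\le\bar R}R^{(r-1)/2}\sqrt{(r-1)!}\;\theta^{r-2}\le3\sqrt R.
$$

Thus $x_i^\top\xi_l$ has $L^R$ norm at most $R^4\omega^2$. By Markov's inequality, the polynomial transition leaves $\mathcal C$ with probability at most $n(R^4\omega)^R$, which is negligible. The true and polynomial chains started at $\xi_0$ can therefore be coupled to agree for all $R$ steps with overwhelming probability.

Next run the polynomial chain from $\xi_0$ and from zero, using the same Gaussian vectors. While both remain in $\mathcal C$, (A.11) contracts their expected distance by a factor $4\omega R^3\le1/e$ at each step. Their initial distance is at most $\sqrt n$. Apply this for $R-1$ steps, and apply (A.11) and (A.9) at the last step. The total variation distance between their final distributions is negligible.

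Together with Step 3, this shows that $b_R-\beta$ is negligibly far from $N(0,\Lambda_R\Lambda_R^\top)$, uniformly over the conditioning in Step 1. Finally, $\|G_R-I\|\le2\varepsilon$ implies

$$
\Lambda_R\Lambda_R^\top\preceq\hat\Omega+C\varepsilon I\preceq\hat\Gamma:=\hat\Omega+I/\log n.
$$

Obtain $\tilde\beta$ by adding independent $N(0,\hat\Gamma-\Lambda_R\Lambda_R^\top)$ noise to $b_R$. This proves (ii). Part (i) follows from the properties of $\hat\Omega$ in Step 1. ∎

### A.7 Proof of Proposition 1

For (i), put $m=n/p$. The coordinates of $U(0)+sg$ are independent and have uniformly bounded sixth moments. Their third moment is zero under Gaussian errors and $2/\sqrt m$ under centred exponential errors. The average of their cubes has variance $O(1/p)$. Since $p/m\to\infty$, Chebyshev's inequality shows that comparing this average with $1/\sqrt m$ separates the two distributions.

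For (ii), take $i$ with $|x_i|^2=h$ and put $u=x_i/|x_i|$. With all errors Gaussian, $E\cos(u^\top U(0))=e^{-1/2}$. Replacing $e_i$ by a random sign changes this to $e^{-(1-h)/2}\cos\sqrt h$. Since $\log\cos x\le-x^2/2-x^4/12$ on $[0,1]$, the difference is at least

$$
e^{-1/2}(1-e^{-h^2/12})\ge h^2/25.
$$

Replacing $U(0)$ by $Z$ changes each expectation by at most $\sigma$. The two expectations for $Z$ differ by at most $4\delta$. ∎

### A.8 Proof of Corollary 1

Let $\mathbb P$ and $\mathbb Q$ be the true and reference joint distributions of the parameters and $\mathcal T$. Integrating Theorem 2(i) or Theorem 3(ii) over the prior gives $d_{\rm TV}(\mathbb P,\mathbb Q)\le\delta_n$. Under $\mathbb Q$, the conditional distribution of the parameters is $\Pi$. In the linear case this uses the independence of $\hat\Gamma$ and $\beta$.

Let $\mathbb P'$ combine the $\mathbb P$-marginal of $\mathcal T$ with the conditional distribution $\Pi$. Then $d_{\rm TV}(\mathbb P',\mathbb Q)\le\delta_n$. The expectation in (i) equals $d_{\rm TV}(\mathbb P,\mathbb P')$, which is at most $2\delta_n$.

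Under $\mathbb Q$, parts (ii) and (iii) hold with no error, by conditioning on $\mathcal T$. So does (iv), by Markov's inequality, because the Bayes factor has expectation at most one under model $\gamma$. Each statement concerns the expectation of a $[0,1]$-valued function, which changes by at most $\delta_n$ under $\mathbb P$. ∎
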